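# WHAT A BIT OF HISTORY BUYS: AN ASYMPTOTICALLY EXACT MEMORY–LABEL LAW FOR FEW-SHOT GAUSSIAN FORENSICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forensic detector meets each new generator with a few labels and whatever it has kept from the past. Recent work shows that one summary of history can save labels over another, and asks what should be kept. We answer this question for Gaussian classes whose covariance persists while their mean difference changes arbitrarily. We optimize over all $B$-bit memories and all adaptation rules. Let $d$ be the dimension, $n$ the number of labels, $s$ the Mahalanobis signal, and $\kappa$ a bound on the condition number. Suppose $d\to\infty$, $ns^2=o(d)$, and $\log\kappa\gg\log(2+ns^4/d)$. We prove that the minimax AUROC is
$$\Phi\Big(\sqrt{2ns^4/(d\,\Psi(b))}\Big)+o(1),\qquad b=\frac{B}{d^2\log_2\kappa},$$
where $\Psi(b)=\frac1{12b}+\frac23\sqrt{2b}$ for $b\le\frac18$ and $\Psi(b)=1$ otherwise. Thus, in this regime, limited memory multiplies the label requirement by $\Psi(b)$. For small $b$, the product of bits and labels is asymptotically fixed. An optimal memory stores noise-cancelling linear measurements, allocated across the spectrum by an explicit inverse-square rule. The converse turns any detector into a noise decoder and charges that decoder separately at every scale of the covariance.

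## 1 INTRODUCTION

Detectors of generated images must be refitted as generators change, and verified labels are scarce. History can help even when old evidence has expired, because it shows how features vary within a class. A detector that can cancel this variation needs fewer labels to find new evidence.

Anonymous (2027) make this idea the basis of Continual Updating of Evidence (CUE), which takes within-class variation from history and the class difference from current labels. They also ask what a representation should retain to reduce future label requirements. Their theory compares two particular memories in one Gaussian construction and gives sufficient conditions for reusing a shared space. It does not identify the best memory of a given size, or the number of labels that such a memory saves.

We study that optimization in the Gaussian model suggested by CUE. History determines the within-class covariance $\Sigma$, and the next class difference is arbitrary. The learner may compress $\Sigma$ into any $B$ bits and later fit any measurable score. The model therefore includes finite-precision replay buffers, sketches, stored classifiers, and network weights.

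We determine the minimax AUROC, including its constants, under two asymptotic restrictions. First, adaptation is *few-shot*: there are too few labels to estimate the class difference itself. Second, the admissible condition number is large. Section 3.2 states both precisely. For example, when $B=o(d^2\log\kappa)$, reaching AUROC $\Phi(\sqrt2z)$ takes $n^*$ labels, where
$$n^*\cdot B\;\sim\;\frac{z^2\,d^3\log_2\kappa}{12\,s^4}.\tag{1}$$
Within this regime, doubling the memory halves the labels, and no encoding has a better exchange rate.

The paper contributes the following.

- **An exact law.** Under these restrictions, we find the minimax AUROC for every memory budget (Theorem 1). The product law survives, up to a constant, under polynomial conditioning (Theorem 2).
- **An optimal memory.** We give a retention rule that attains the law with a linear score and finite history. Its allocation depends only on the order of the eigenvalues (Section 4).
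- **A price for stored decisions.** If past class differences are isotropic after whitening, storing past decision rules loses at most a factor $7.5$ in labels at equal memory (Section 5).

## 2 RELATED WORK

**History and Gaussian classification.** In the separation of Anonymous (2027), history reveals the future class difference while past decision rules do not. Here history does not reveal it, so all savings come from noise cancellation. The known-covariance case $\Psi=1$ is classical in form (Raudys & Young, 2004). Bickel & Levina (2004) relate the cost of ignoring correlations to the condition number. Lapanowski & Gaynanova (2020) analyze a specific compression of training samples for discriminant analysis. Stiles & Wornell (2026) limit the information kept about each observation, whereas we limit the information kept about the distribution.

**Memory bounds and sketches.** Memory lower bounds are known for streaming linear prediction (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026), continual learning (Chen et al., 2022), and preservation of past records (*Information Required to Preserve Past Learning*, 2026). The closest result to Equation 1 is due to Andoni et al. (2016). They show that sketching a positive semidefinite quadratic form to relative error $\epsilon$, one query at a time, needs size of order $d/\epsilon^2$, up to word length. Our learner only has to rank noisy observations. We know of no earlier matching memory–label bound for this task.

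**Borrowed ideas.** Charging information separately at geometrically spaced scales is familiar from sparse recovery (Do Ba et al., 2010). Our refinement by Gaussian increments follows the incremental channel of Guo et al. (2005) and stochastic localization (Eldan, 2013). Our encoder uses rejection sampling with shared randomness, as in Harsha et al. (2010). The endpoint $b=1/8$ agrees with the metric entropy of half-dimensional subspaces (Szarek, 1982).

## 3 MEMORY AND LABELS IN GAUSSIAN FORENSICS

### 3.1 SETTING AND OBJECTIVE

**Worlds.** A world has signed labels $y\in\{-1,+1\}$ and features
$$X\mid y\sim\mathcal N(m+y\theta,\Sigma),\qquad I_d\preceq\Sigma\preceq\kappa I_d,\qquad\theta^\top\Sigma^{-1}\theta\ge s^2.\tag{2}$$
The current support contains $n$ independent labeled observations, half from each class.

**Learners.** A *$B$-bit learner* knows $d,n,s,\kappa$ and has a random seed independent of the world. Its encoder maps $\Sigma$ and the seed to a memory state $M$ with at most $2^B$ values. Its adaptation rule maps $M$, the seed, and the support to a measurable score. Neither map has a computational restriction. Since the encoder knows $\Sigma$, it can simulate any amount of history generated from $\Sigma$ without reference to the current mean vectors.

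**Objective.** AUROC is the probability that an independent positive example outscores an independent negative example, with ties counted as one half. Define
$$\mathcal A=\sup_{B\text{-bit learners}}\ \inf_{\text{worlds}}\ \mathbb E\,\mathrm{AUROC},\qquad S=\frac{ns^4}{d},\qquad b=\frac{B}{d^2\log_2\kappa}.$$
All parameters may vary with $d$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 3.2 THE EXCHANGE RATE BETWEEN BITS AND LABELS

Define
$$\Psi(b)=\begin{cases}\dfrac1{12b}+\dfrac23\sqrt{2b},&0<b\le\frac18,\\[6pt]1,&b\ge\frac18.\end{cases}\tag{3}$$

**Theorem 1 (Memory–label law).** *Suppose*
$$d\to\infty,\qquad\frac{ns^2}{d}\to0,\qquad\frac{\log\kappa}{\log(2+S)}\to\infty.\tag{4}$$
*Then, for every sequence of budgets $B>0$,*
$$\mathcal A=\Phi\Big(\sqrt{2S/\Psi(b)}\Big)+o(1).$$
*For achievability, the last condition in Equation 4 can be weakened to $\kappa\to\infty$. The value is attained by a linear score. It is still attained if the encoder sees only $T$ independent $\mathcal N(0,\Sigma)$ historical residuals, with $T/d\to\infty$.*

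Under Equation 4, detection above chance requires $s\to\infty$. The classes are then well separated, and the difficulty is finding the separation with few labels.

**Corollary 1 (Label complexity).** *Fix $z>0$. Suppose $d\to\infty$, $\Psi(b)=o(s^2)$, $s^4=o(d\Psi(b))$, and $\log\kappa/\log(2+\Psi(b))\to\infty$. The least number of labels giving $\mathcal A\ge\Phi(\sqrt2z)$ is*
$$n^*=(1+o(1))\,\frac{z^2d}{s^4}\,\Psi(b).$$
*If also $b\to0$, Equation 1 holds.*

*Proof.* The value $\mathcal A$ is nondecreasing in $n$. Apply Theorem 1 at even budgets $n\sim(1\pm\delta)z^2d\Psi(b)/s^4$, and let $\delta\downarrow0$. □

When $b$ is polynomially small, the exact constant requires a superpolynomial condition number. The product form holds without this requirement.

**Theorem 2 (Polynomial conditioning).** *Suppose $d\to\infty$, $ns^2/d\to0$, $S\to\infty$, and $S\le\kappa^\alpha$ for a fixed $\alpha\in(0,1)$. Then*
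$$\Phi\big(\sqrt{24\,Sb}\big)-o(1)\ \le\ \mathcal A\ \le\ \Phi\Big(\sqrt{27\,Sb/(1-\alpha)}\Big)+o(1).$$

## 4 METHODOLOGY

### 4.1 CHOOSING WHAT TO RETAIN

Order the eigenvalues of $\Sigma$ as $\lambda_1\ge\dots\ge\lambda_d$. A measurement at noise level $\lambda_i$ must be nearly orthogonal to all noisier directions. It can be described in about $\frac12\sum_{l<i}\log_2(\lambda_l/\lambda_i)$ bits. Quiet directions are thus more expensive, but new evidence may appear anywhere.

For $b\le1/8$, we retain a fraction
$$\beta(u)=\min\Big\{1,\ \frac{2b}{\min(u,1/2)^2}\Big\}\tag{5}$$
of the directions near spectral position $u=i/d$. This keeps all of the noisiest $\sqrt{2b}\,d$ directions. It keeps an inverse-square share down to the median, and a constant share $8b$ of the quieter half. Direct integration gives
$$u\int_u^1\beta(v)\,dv\le2b\quad(0\le u\le1),\qquad\int_0^1\frac{du}{\beta(u)}=\Psi(b).\tag{6}$$
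The inequality is an equality on $[\sqrt{2b},1/2]$. It ensures that the budget is met for every spectrum. The second integral is the label cost.

### 4.2 STORAGE AND ADAPTATION

Split the eigenvectors into consecutive groups. In group $j$, of size $d_j$, draw $k_j$ random orthonormal vectors, with $k_j/d_j$ following Equation 5. For each such vector $v_{jl}$, store a slightly noisy copy $\widehat w_{jl}$ of $\Sigma^{-1/2}v_{jl}$. Let $\widehat\theta$ be half the difference of the current class means. The adapted score is
$$x\mapsto\sum_j\frac{d_j}{k_j}\sum_{l=1}^{k_j}(\widehat w_{jl}^\top\widehat\theta)(\widehat w_{jl}^\top x).\tag{7}$$
Appendix B gives the code and its analysis.

### 4.3 WHY NO OTHER MEMORY DOES BETTER

The converse has three steps. First, a detector with high AUROC yields a *decoder*, which recovers part of the whitened noise in a fresh observation. Second, the decoder can be run on synthetic observations built from a coarse copy of the covariance. Its output then predicts the next refinement of that copy. The memory must pay for these predictions, and the payments add across scales. Third, we choose a spectrum and a signal distribution for which these prices make Equation 5 optimal. Appendix C carries out each step.

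## 5 COMPARISON WITH STORED DECISIONS

The Bayes rule of a past world has slope proportional to $\Sigma^{-1}\theta$, so it is itself a noise-cancelling measurement.

**Proposition 1 (Past rules as memory).** *Suppose $d,\kappa\to\infty$, $ns^2/d\to0$, and $b\le1/8$. Let at least $2bd$ past worlds have mean contrasts $\theta_l=s_0\Sigma^{1/2}v_l$. Here $s_0>0$ is known, and the $v_l$ are independent uniform unit vectors, independent of the current world. A $B$-bit memory computed from the slopes $\Sigma^{-1}\theta_l$ alone attains expected AUROC at least*
$$\Phi\Big(\sqrt{2S\big/\big(1+\tfrac1{2b}\big)}\Big)-o(1).$$

Since $\Psi(b)\ge1/(12b)$, this label multiplier is at most $(6+12b)\Psi(b)\le7.5\,\Psi(b)$. Under Equation 4, sufficiently diverse past decisions are therefore within a constant factor of the best memory. This is consistent with the separation of Anonymous (2027), whose two past rules lie on a single line.

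Table 1: Label multipliers relative to a known covariance, evaluated from the formulas.

| Budget $b$ | $1/8$ | $1/16$ | $1/32$ | $1/128$ |
|---|---|---|---|---|
| Optimal memory | 1 | 1.57 | 2.83 | 10.75 |
| Stored rules (guarantee) | 5 | 9 | 17 | 65 |

## 6 CONCLUSION

For few-shot Gaussian detection with a persistent, ill-conditioned covariance, we have determined what to retain and how many labels each memory budget saves. The results are asymptotic. They do not cover bounded condition numbers, non-Gaussian features, or $ns^2\gtrsim d$. The optimal encoder uses a shared random codebook and is not computationally efficient.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A lists the standard facts used. Appendices B and C prove achievability and the converse.

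## REFERENCES

A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, and Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.

Anonymous. Evidence is all you need—but not forever: Open-world continual image forensics. Submitted to *ICLR*, 2027.

P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, 2004.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

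P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

*Information Required to Preserve Past Learning.* arXiv:2612.50215, 2026.

A. Lapanowski and I. Gaynanova. Compressing large sample data for discriminant analysis. arXiv:2005.03858, 2020.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

Š. Raudys and D. Young. Results in statistical discriminant analysis: A review of the former Soviet Union literature. *J. Multivariate Anal.*, 2004.

V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

N. Stiles and G. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.

S. Szarek. Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, 1982.

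## A PRELIMINARIES

**Standard facts.** Information is measured in nats. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave on $[0,1]$.

- **(F1) Concentration.** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. A standard Gaussian $k\times d$ matrix has expected operator norm at most $\sqrt k+\sqrt d$.
- **(F2) Level-one inequality.** For $f$ with values in $[0,1]$ and $\xi\sim\mathcal N(0,I)$, we have $|\mathbb E[\xi f(\xi)]|\le\mathcal I(\mathbb Ef)$. Halfspaces are extremal by the Neyman–Pearson argument. Hence, if $\omega$ is Gaussian with covariance at least $\lambda I$, the map $v\mapsto\Phi^{-1}(\mathbb Ef(v+\omega))$ is $\lambda^{-1/2}$-Lipschitz, unless $f=0$ a.e. or $f=1$ a.e.
- **(F3) Interpolation.** Let $F$ be smooth with bounded derivatives, and let $V_t$ be a differentiable path of covariances. Then $\frac d{dt}\mathbb E_{\mathcal N(0,V_t)}F=\frac12\mathbb E\operatorname{tr}(V_t'\nabla^2F)$.
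- **(F4) Donsker–Varadhan.** $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$.

**Reduction to a main case.** It suffices to treat subsequences on which $b$, $S$, and $S/\Psi(b)$ converge in $[0,\infty]$. Write $z^2=\lim S/\Psi(b)$. The *main case* is $b\le1/8$ and $0<z<\infty$. In that case $\Psi(b)\asymp1/b$, so
$$b\asymp\frac1S,\qquad\frac{bd}{n}\asymp\Big(\frac d{ns^2}\Big)^2\to\infty.\tag{8}$$

The value $\mathcal A$ is nondecreasing in $B$, and $\Psi$ is continuous. For achievability, $z=0$ is trivial, and lowering $B$ reduces every other case to the main case.

For the converse, $z=\infty$ is trivial. The cases $S\to0$ and $\lim b\ge1/8$ follow from the known-covariance bound in Appendix C.4. Raising $B$ reduces the rest to the main case, with an arbitrarily small increase in $z$. We may also take $b$ either fixed in $(0,1/8)$ or tending to zero.

## B PROOF OF ACHIEVABILITY

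Work in the main case, with $\kappa\to\infty$. Fix an arbitrary sequence of worlds and put $\vartheta=\Sigma^{-1/2}\theta$.

### B.1 THE READOUT

**Lemma 1.** *Let $\Gamma\asymp S$. Let $H\succeq0$ be independent of the support and satisfy*
$$\vartheta^\top H\vartheta\ge(1-o_P(1))|\vartheta|^2,\qquad\|H\|_F^2\le(1+o_P(1))\Gamma d,\qquad\|H\|=O_P(\Gamma).$$
*Then $x\mapsto\widehat\theta^\top\Sigma^{-1/2}H\Sigma^{-1/2}x$ has expected AUROC at least $\Phi(\sqrt{2S/\Gamma})-o(1)$.*

*Proof.* We have $\sqrt n\,\Sigma^{-1/2}\widehat\theta=\sqrt n\,\vartheta+\xi$ with $\xi\sim\mathcal N(0,I)$. Put $u=H(\sqrt n\,\vartheta+\xi)$. The conditional AUROC is $\Phi(\sqrt2\langle u,\vartheta\rangle/|u|)$.

Let $\mu^2=\vartheta^\top H\vartheta$, so that $|H\vartheta|\le\|H\|^{1/2}\mu$. The few-shot condition gives $\Gamma=o(ns^2)$ and $\Gamma=o(d)$. By (F1),
$$\langle u,\vartheta\rangle=(1+o_P(1))\sqrt n\,\mu^2,\qquad|u|\le\sqrt{n\|H\|}\,\mu+(1+o_P(1))\sqrt{\Gamma d}.$$
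The resulting lower bound on the ratio increases with $\mu$, and $\mu\ge(1-o_P(1))s$. Since $ns^2=o(d)$, the ratio is at least $(1-o_P(1))\sqrt{S/\Gamma}$. □

### B.2 STORING ONE MEASUREMENT

**Lemma 2.** *Let $\epsilon=1/\ln\kappa$, $\lambda\in[1,\kappa]$, and $|w|^2\le1/\lambda$. Using the seed, the encoder can describe a Gaussian vector $\widehat w$ with mean $w$ and $\operatorname{Cov}(\Sigma^{1/2}\widehat w)\preceq\epsilon^2I/d$. Except with probability $e^{-d}$, its self-delimiting description has length at most*
$$\tfrac12\sum_i\max\{0,\log_2(\lambda_i/\lambda)\}+O(d\ln\ln\kappa).$$

*Proof.* Round $\lambda$ down to a power of two and transmit the exponent. The error term absorbs both changes. Put $\sigma^2=1/(d\lambda)$ and $Q=\mathcal N(0,\sigma^2I)$. Let $P$ be Gaussian with mean $w$ and variances
$$\sigma_i^2=\frac{\epsilon^2}{d\max(\lambda_i,\lambda)}\le\epsilon^2\sigma^2$$
in the eigenbasis of $\Sigma$. Completing the square gives
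$$\ln\sup\frac{dP}{dQ}=\sum_i\ln\frac{\sigma}{\sigma_i}+\sum_i\frac{w_i^2}{2(\sigma^2-\sigma_i^2)}\le\tfrac12\sum_i\max\Big\{0,\ln\frac{\lambda_i}\lambda\Big\}+d\ln\frac1\epsilon+d.$$
The seed supplies independent draws from $Q$. Run rejection sampling for $P$ and store the accepted index. It exceeds $\lceil d\sup(dP/dQ)\rceil$ with probability at most $e^{-d}$. Recovering the draw does not require the eigenbasis. □

### B.3 MEETING THE BUDGET FOR EVERY SPECTRUM

Fix $L\ge10$. Group $j\in\{1,\dots,L\}$ consists of indices $m_{j-1}<i\le m_j$, where $m_j=\lfloor jd/L\rfloor$. Equation 5 defines $\beta$ also beyond $u=1$. Set
$$k_j=\big\lfloor(1-5/L)\,\beta\big((j+1)/L\big)\,d_j\big\rfloor.$$
Then $k_j\asymp bd\to\infty$. Store each measurement independently by Lemma 2, using $\lambda=\lambda_{m_j}$ in group $j$.

**Memory.** The error terms total $O(bd^2\ln\ln\kappa)=o(B)$. By summation by parts, the main terms total
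$$\frac12\sum_{i<d}\log_2\frac{\lambda_i}{\lambda_{i+1}}\cdot i\sum_{j:\,m_j>i}k_j.\tag{9}$$
Let $j$ be the first group with $m_j>i$. Since $\beta$ is nonincreasing, Equation 6 gives
$$i\sum_{j'\ge j}k_{j'}\le\Big(1-\frac5L+o(1)\Big)d^2\,\frac jL\int_{j/L}^{1+1/L}\beta\ \le\ \Big(1-\frac5L+o(1)\Big)\Big(1+\frac4L\Big)2bd^2.$$
The logarithms in Equation 9 sum to at most $\log_2\kappa$. The description thus uses at most $(1-1/L+o(1))B$ bits with probability tending to one. On overflow, store a default state.

**Accuracy.** Let $V$ have the chosen orthonormal vectors as rows. Let $E$ hold the whitened coding errors, and let $\Lambda$ be diagonal with the weights $d_j/k_j$. Equation 7 corresponds to $H=(V+E)^\top\Lambda(V+E)$.

Given $V$, the rows of $E$ are independent centered Gaussians with covariances at most $\epsilon^2I/d$. Adding independent noise to reach that covariance, Jensen's inequality and (F1) give $\mathbb E\|E\|\le2\epsilon$. Thus $\|V+E\|=1+o_P(1)$.

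We have $\|\Lambda\|=O(1/b)$. Using $\beta\ge8b$ and $\Psi(b)\ge1/(12b)$, we also have
$$\|\Lambda\|_F^2=\sum_j\frac{d_j^2}{k_j}\le\frac{(1+o(1))\,d}{1-5/L}\int_{2/L}^{1+2/L}\frac{du}{\beta(u)}\le(1+o(1))\,\frac{1+3/L}{1-5/L}\,d\,\Psi(b).$$

A random $k_j$-dimensional projection retains a fraction $(1+o_P(1))k_j/d_j$ of a fixed vector's squared norm. Hence $|\Lambda^{1/2}V\vartheta|=(1+o_P(1))|\vartheta|$. Since $\operatorname{tr}\Lambda=d$, the coding error satisfies $\mathbb E|\Lambda^{1/2}E\vartheta|^2\le\epsilon^2|\vartheta|^2$.

Lemma 1 applies with $\Gamma=(1+O(1/L))\Psi(b)$. Letting $L\to\infty$ slowly proves achievability in Theorem 1. It also gives the lower bound in Theorem 2: along subsequences, either $Sb\to\infty$, or $b\to0$ and $\Psi(b)\sim1/(12b)$.

**Finite history.** Let $\widehat\Sigma$ be the sample covariance of the residuals. By (F1) and a net argument, all singular values of $F=\widehat\Sigma^{-1/2}\Sigma^{1/2}$ tend to one in probability when $T/d\to\infty$. Run the encoder on $2\widehat\Sigma$ with bound $4\kappa$. This changes the length bound by a factor $1+o(1)$. Up to an irrelevant scale, $H$ becomes $F^\top HF$. Applying the estimates above to $F\vartheta$ verifies Lemma 1 again. □

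### B.4 PROOF OF PROPOSITION 1

The same reduction lets us assume Equation 8. Fix $\delta\in(0,1)$ and take $k=\lfloor(2-\delta)bd\rfloor$ normalized slopes $w_l=\Sigma^{-1/2}v_l$. Apply Lemma 2 with $\lambda=1$ and with $\kappa I$ in place of $\Sigma$. Each slope costs $(\frac12+o(1))d\log_2\kappa$ bits. Its whitened error has covariance at most $\epsilon^2I/d$.

Use $H=(d/k)(V+E)^\top(V+E)$, where $V$ has rows $v_l$. As before, $\|E\|=o_P(1)$ and $\vartheta^\top H\vartheta=(1+o_P(1))|\vartheta|^2$. Also $\|V\|=O_P(1)$ by (F1).

The variables $\langle v_l,v_{l'}\rangle^2$, for $l<l'$, are pairwise independent with mean $1/d$ and variance $O(d^{-2})$. So $\|V^\top V\|_F^2=(1+o_P(1))(k+k^2/d)$. Adding $E$ changes this Frobenius norm by $o_P(\sqrt k)$. Apply Lemma 1 with $\Gamma=1+d/k$, and let $\delta\downarrow0$ slowly. □

## C PROOF OF THE CONVERSE

We bound the average AUROC under a prior on worlds. The seed can therefore be fixed, so the learner is deterministic.

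### C.1 A COVARIANCE WITH MANY SCALES

Fix cut points $0=v_0<v_1<\dots<v_L<v_{L+1}=1$ and positive weights $\nu_1,\dots,\nu_L$ summing to one. Put $r_j=\lfloor v_jd\rfloor$. For $0\le j\le L$, let $P_j$ project onto *block $j$*, the coordinates $r_j<i\le r_{j+1}$.

Let $\gamma$ be the law of independent standard Gaussian matrices $G_j\in\mathbb R^{(d-r_j)\times r_j}$, for $1\le j\le L$. Draw $G=(G_j)$ from $\gamma$ conditioned on all $\|G_j\|\le3\sqrt d$. This event has probability at least $1/2$ for large $d$. Define
$$A_j=\begin{pmatrix}\rho_jI&0\\\rho_jG_j/\sqrt d&I\end{pmatrix},\qquad\rho_j^2=\Big(\frac{\kappa}{256^L}\Big)^{\nu_j},\qquad A=4^LA_L\cdots A_1,\qquad\Sigma=AA^\top.$$
For large $\kappa$ we have $\|A_j\|\le4\rho_j$ and $\|A_j^{-1}\|\le4$. Hence $I\preceq\Sigma\preceq\kappa I$.

The matrix $A_i$ fixes block $j$ whenever $i\le j$. Therefore **$AP_j$ depends only on $G_{j+1},\dots,G_L$**.

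A *hint* is a vector $Aw$, where $w$ is an independent centered Gaussian whose fixed covariance has condition number at most $\kappa$. A *decoder* receives $M$, $q$ hints, and $A\xi$ for a fresh $\xi\sim\mathcal N(0,I)$. For each $j\ge1$, it outputs a vector $e_j$ in block $j$ with $|e_j|\le1$. It may also use $AP_j$ when computing $e_j$.

### C.2 DECODING REQUIRES MEMORY AT EVERY SCALE

**Lemma 3.** *Fix $\varepsilon,\eta\in(0,1)$. There is $C$, depending only on $\varepsilon$, $\eta$, the cut points, and the weights, such that the following holds for $d,\kappa\ge C$.*

*(a) Suppose that with probability at least $\eta$, $\langle\xi,e_j\rangle_+^2\ge k_j$ for all $j\ge1$, where $k_j\ge0$. With $D_j=\sum_{i\ge j}k_i$,*
$$B\ln2+C(q+1)d\ln\kappa\ \ge\ (1-\varepsilon)\sum_{j=1}^L\frac{r_jD_j}2\Big(\ln\frac{\rho_j^2D_j}{d}-C\Big).\tag{10}$$

*(b) For any decoder and any $j$, Equation 10 holds with only its $j$th term on the right and with $D_j=\mathbb E\langle\xi,e_j\rangle^2$.*

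Terms with $D_j=0$ are read as zero.

*Proof.* We may assume that $\varepsilon$ is small. It suffices to obtain a factor $1-c\varepsilon$, where $c$ denotes absolute constants.

**Step 1: Divide the memory among scales.** In case (a), further condition $G$ on the decoder's success probability given $G$ being at least $\eta/2$. In both cases, $G$ now has law $\gamma$ conditioned on a set of measure at least $\eta/4$. Write $\gamma_j$ for the $j$th marginal of $\gamma$, and put
$$\mathcal K_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G_j\mid M,G_{>j})\,\big\|\,\gamma_j\big).$$
The chain rule gives
$$\sum_j\mathcal K_j=\mathrm{KL}(\mathrm{Law}(G)\,\|\,\gamma)+I(G;M)\le\ln(4/\eta)+B\ln2.\tag{11}$$

Fix $j$ and abbreviate $r=r_j$, $\rho=\rho_j$, $D=D_j$, and $P=P_j+\dots+P_L$. We may assume $D>0$. Concentration of $|\xi|^2$ gives $D\le2d$ for large $d$.

In case (a), set $e=\sum_{i\ge j}\sqrt{k_i/D}\,e_i$, so that success implies $\langle\xi,e\rangle\ge\sqrt D$. In case (b), set $e=e_j$. In both cases $|e|\le1$, and $e$ can be computed from the decoder's inputs and $G_{>j}$. We identify the range of $P$ with $\mathbb R^{d-r}$.

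Factor $A=A_{\rm out}A_jA_{\rm in}$, with $A_{\rm in}=A_{j-1}\cdots A_1$. The matrix $A_{\rm out}$ is determined by $G_{>j}$. The matrix $A_{\rm in}$ fixes the range of $P$.

**Step 2: Reveal $G_j$ gradually.** Let $W$ be an independent matrix Brownian motion of the same shape as $G_j$. Define
$$t_h=(1-\varepsilon)^h\,\frac{\varepsilon^2D}{16d},\qquad N_h=G_j+W(t_h),\qquad t_*=\frac{2\cdot16^Ld}{\varepsilon r\rho^2}.$$
We use the steps $h\ge0$ with $t_h\ge t_*$. Their number is at most $C\ln\kappa$, and at least
$$\frac{1-\varepsilon}{\varepsilon}\ln\frac{t_0}{t_*}\ \ge\ \frac{1-\varepsilon}\varepsilon\Big(\ln\frac{\rho^2D}d-C\Big).\tag{12}$$
If there are no such steps, the bound $\mathcal K_j\ge0$ suffices.

**Step 3: Build decoder inputs from $N_h$.** Draw independent auxiliary variables: a Haar orthonormal basis $o_1,\dots,o_r$ of $\mathbb R^r$, a scalar $\chi\ge0$ with $\chi^2\sim\chi_r^2$, and $g'\sim\mathcal N(0,I_{d-r})$. The event $\mathcal E=\{|\chi^2/r-1|\le\varepsilon\}$ fails with probability exponentially small in $d$.

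Fix a step $h$ and an index $i$. Put
$$x=\sigma_h\chi o_i\sim\mathcal N(0,\sigma_h^2I_r),\qquad\sigma_h^2=\frac{(1-2\varepsilon)d}{rt_h}.$$
On $\mathcal E$, let
$$g=\frac{W(t_h)x}{\sqrt d}+\zeta g',\qquad\zeta=\big(1-\varepsilon-(1-2\varepsilon)\chi^2/r\big)^{1/2}.$$
Off $\mathcal E$, let $g=\sqrt{1-\varepsilon}\,g'$. Then $g\sim\mathcal N(0,(1-\varepsilon)I)$, independently of $(G,\chi,o_i)$.

Given $G$, the vector
$$v=A_{\rm in}^{-1}(x/\rho,0)+(0,g)$$
is centered Gaussian with covariance $(t_*/t_h)Q+(1-\varepsilon)P$. Here $Q$ does not depend on $h$ or $i$. Since $\|A_{\rm in}^{-1}\|\le4^L$, the choice of $t_*$ gives $0\preceq Q\preceq(\varepsilon/2)I$.

We complete $v$ to a standard Gaussian in $J$ trials, where $J$ is a constant chosen in Step 4. For each trial $l$, draw a new set of $q$ hints. Also draw, independently given $G$,
$$\omega_l'\sim\mathcal N\big(0,I-(1-\varepsilon)P-Q\big),\qquad\omega_l''\sim\mathcal N\big(0,I-(1-\varepsilon)P\big).$$
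These draws are shared by all $h$ and $i$. Set
$$\omega_l=\sqrt{t_*/t_h}\;\omega_l'+\sqrt{1-t_*/t_h}\;\omega_l'',\qquad\xi^l=v+\omega_l.$$
Given $G$, each $\xi^l$ is standard Gaussian and independent of the hints. Let $e^l$ be the output $e$ on input $A\xi^l$ with the hints of trial $l$.

Let $\mathcal H$ collect all hints and all vectors $A\omega_l'$ and $A\omega_l''$. On $\mathcal E$,
$$A\xi^l=A_{\rm out}\big(x,\ N_hx/\sqrt d+\zeta g'\big)+A\omega_l.$$
Thus $\mathbf 1_{\mathcal E}e^l$ is a function of $M$, $G_{>j}$, $\mathcal H$, $N_h$, and the auxiliary variables.

The vectors in $\mathcal H$ are independent centered Gaussians given $G$. Each conditional covariance lies between two fixed multiples of $I$, whose ratio is at most $\max(\kappa^2,2\kappa/\varepsilon)$. The Gaussian maximum-entropy bound gives
$$I(G;\mathcal H)\le C(q+1)d\ln\kappa.\tag{13}$$

**Step 4: Some trial decodes.** We claim that, for a constant $J$,
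$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{l\le J}\langle\xi^l,e^l\rangle^2\Big]\ge(1-2\varepsilon)D-1.\tag{14}$$
The indicator costs at most $\mathbb E[\mathbf 1_{\mathcal E^c}\sum_l|\xi^l|^2]\le1$ for large $d$. In case (b), take $J=1$.

In case (a), fix $G$ and let $\psi(v)$ be the success probability of one trial given $v$. Then $\mathbb E\psi(v)\ge\eta/2$, so $\Pr(\psi(v)\ge\eta/4)\ge\eta/4$. The covariance of $\omega_l$ is at least $(\varepsilon/2)I$. By (F2), either $\psi\equiv1$ or $\Phi^{-1}\circ\psi$ is $\sqrt{2/\varepsilon}$-Lipschitz.

Since $\operatorname{Cov}(v)\preceq I$, (F1) gives $\psi(v)\ge\eta'$ with probability at least $1-\varepsilon$. Here $\eta'>0$ depends only on $\eta$ and $\varepsilon$. The trials are independent given $(G,v)$. Choosing $J$ with $(1-\eta')^J\le\varepsilon$ proves Equation 14.

**Step 5: Decoding predicts the next increment.** Define
$$\Delta_h=\frac{N_h-N_{h+1}}{\sqrt{\varepsilon t_h}},\qquad U_h=\Delta_h-\frac{\sqrt{\varepsilon t_h}}{1+t_h}N_h,\qquad Y_{hi}=\mathbf 1_{\mathcal E}\max_{l\le J}|\langle U_ho_i,e^l\rangle|.$$
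The matrix $\Delta_h$ is standard Gaussian and independent of $G$. We use two Gaussian regressions.

First, given $(G,\chi,o_i)$ and on $\mathcal E$,
$$\Delta_ho_i=\lambda g+n_1,\qquad\lambda=\frac{\sqrt{\varepsilon(1-2\varepsilon)}\,\chi}{(1-\varepsilon)\sqrt r}.$$
The residual $n_1$ is centered with covariance at most $I$. It is conditionally independent of $(g,\mathcal H)$, and hence of $e^l$.

Second, given $G$,
$$g=(1-\varepsilon)P\xi^l+n_2^l.$$
The residual $n_2^l$ is centered with covariance at most $I$. It is conditionally independent of $\xi^l$ and the hints, and hence of $e^l$.

Each residual therefore has inner product with $e^l$ of second moment at most one. On $\mathcal E$ we have $\lambda\le1$ and $\lambda(1-\varepsilon)\ge(1-2\varepsilon)\sqrt\varepsilon$.

It remains to bound the second term of $U_ho_i$. Since $\|G_j\|\le3\sqrt d$ and $t_h\le t_0\le1$, its $L^2$ norm is at most $4\sqrt{\varepsilon t_hd}\le\varepsilon\sqrt{\varepsilon D}$. The triangle inequality and Equation 14 give
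$$\|Y_{hi}\|_{L^2}\ge(1-c\varepsilon)\sqrt{\varepsilon D}-2\sqrt J-1,$$
and hence, after adjusting $c$,
$$\mathbb EY_{hi}^2\ge(1-c\varepsilon)\,\varepsilon D-C.\tag{15}$$

**Step 6: Charge for the predictions.** Consider the reference process in which $G_j\sim\gamma_j$ and $N_h=G_j+W(t_h)$. It is Markov. Given $N_h$, the entries of $U_h$ are independent centered Gaussians of variance $(1+t_{h+1})/(1+t_h)\le1$. The vectors $U_ho_i$ are then independent across $i$.

Condition on $M$, $G_{>j}$, $\mathcal H$, the auxiliary variables, and $N_0,\dots,N_h$. By Step 3, this fixes all the vectors $\mathbf 1_{\mathcal E}e^l$. Under the reference transition,
$$\mathbb E\exp\Big(\frac{1-\varepsilon}2\sum_{i=1}^rY_{hi}^2\Big)\le\big(J/\sqrt\varepsilon\big)^r.$$
By (F4) and Equation 15, the true conditional law of $N_{h+1}$ has expected divergence from the reference transition at least
$$r\big((1-c\varepsilon)\,\varepsilon D/2-C\big).$$

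By the chain rule and data processing, these divergences sum over $h$ to at most
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G_j\mid M,G_{>j},\mathcal H)\,\|\,\gamma_j\big)=\mathcal K_j+I(G_j;\mathcal H\mid M,G_{>j})\le\mathcal K_j+I(G;\mathcal H).$$
The last step uses that $M$ is a function of $G$. Equations 12 and 13 now give
$$\mathcal K_j+C(q+1)d\ln\kappa\ge(1-c\varepsilon)\frac{rD}2\Big(\ln\frac{\rho^2D}{d}-C\Big).$$
Together with Equation 11, this proves both parts. □

### C.3 DETECTION REQUIRES DECODING

Choose variances $a_0,\dots,a_L>0$ whose ratios are at most $\kappa$. Complete the prior by setting $m=0$ and $\theta=A\vartheta$, where $\vartheta\sim\mathcal N(0,\sum_ja_jP_j)$ is independent of $G$. For a decoder, define $R\ge0$ by
$$R^2=2n\Big(a_0^2|P_0\xi|^2+\sum_{j\ge1}a_j^2\langle\xi,e_j\rangle_+^2\Big).$$

**Lemma 4.** *Let $R_0>0$ be constant. Suppose that, for each fixed $k$ and uniformly over decoders with $q=n+2+kL$ hints,*
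$$\mathbb ER^2=O(1),\qquad\Pr(R>R_0)\to0.$$
*Then the learner's average AUROC is at most $\Phi(R_0)+o(1)$.*

*Proof.* Multiply each support observation by its label and apply an orthogonal transformation across observations. The support becomes $A(\sqrt n\,\vartheta+\xi)$ together with $n-1$ independent $\mathcal N(0,\Sigma)$ vectors. Likewise, a positive–negative test pair becomes its normalized difference $A(\sqrt2\,\vartheta+\xi')$ and one more such vector. Here $\xi,\xi'$ are independent standard Gaussians.

Let $f(Z,Z')\in\{0,\frac12,1\}$ be the ranking outcome when the support statistic is $Z$ and the test difference is $Z'$. The function $f$ is determined by $M$ and the $n$ noise vectors. It satisfies $f(Z,-Z')=1-f(Z,Z')$.

Let $\vartheta'$ be an independent copy of $\vartheta$. Put $\vartheta_t=t\vartheta+\sqrt{1-t^2}\,\vartheta'$ and $Z=A(\sqrt n\,\vartheta+\xi)$. Define
$$p(t)=\mathbb Ef\big(Z,A(\sqrt2\,\vartheta_t+\xi')\big).$$
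Then $p(0)=1/2$, and $p(1)$ is the average AUROC.

Averaging over $\xi,\xi'$ makes the integrand smooth with bounded derivatives. Only the cross-covariance of $(\sqrt n\,\vartheta,\sqrt2\,\vartheta_t)$ varies with $t$. So (F3) and Gaussian integration by parts give
$$p'(t)=\sqrt{2n}\sum_{j=0}^La_j\,\mathbb E\langle\xi,P_j\tau\rangle,\qquad\tau=\mathbb E_{\xi'}\big[\xi'f\big(Z,A(\sqrt2\,\vartheta_t+\xi')\big)\big].\tag{16}$$
By (F2) and concavity, $\mathbb E|\tau|\le\mathcal I(p(t))$.

A decoder can approximate $P_j\tau$. For $j\ge1$ and $l\le k$, draw independent vectors $w_{jl}\sim\mathcal N(0,I-P_j/2)$. With $g\sim\mathcal N(0,P_j)$, set
$$\widehat\tau_j=\frac{\sqrt2}k\sum_{l=1}^k\mathbb E_g\Big[g\,f\big(Z,A(\sqrt2\,\vartheta_t+w_{jl}+g/\sqrt2)\big)\Big].$$
The vector $\xi'=w_{jl}+g/\sqrt2$ is standard Gaussian, and $\mathbb E[g\mid\xi']=P_j\xi'/\sqrt2$. Thus $\widehat\tau_j$ averages $k$ conditionally independent unbiased estimates of $P_j\tau$. Each has norm at most one by (F2).

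Put $\widehat\tau=P_0\tau+\sum_{j\ge1}\widehat\tau_j$. Then $\mathbb E|\widehat\tau-\tau|^2\le L/k$ and $|\widehat\tau|\le\sqrt{L+1}$.

Computing $\widehat\tau_j$ needs only $M$, $A\xi$, $AP_j$, and hints. The hints are the $n$ noise vectors, $A\vartheta$, $A\vartheta'$, and the $Aw_{jl}$. Hence $e_j=\widehat\tau_j/|\widehat\tau_j|$, with $0/0=0$, defines a decoder with $q$ hints.

By unbiasedness, we may replace $\tau$ by $\widehat\tau$ in Equation 16. Cauchy–Schwarz across blocks gives, uniformly in $t$,
$$p'(t)\le\mathbb E\big[|\widehat\tau|R\big]\le R_0\,\mathcal I(p(t))+R_0\sqrt{L/k}+o(1).$$
Fix $R_1>R_0$ and take $k$ large. For large $d$, the derivative of $\Phi^{-1}(p(t))$ is less than $R_1$ whenever $1/2\le p(t)\le\Phi(R_1)$. It follows that $p(1)\le\Phi(R_1)$. □

### C.4 CHOOSING THE SPECTRUM AND THE SIGNAL

Fix a small $\delta>0$. In each prior below, $|\vartheta|^2/s^2\to1+\delta$ in probability. The world then satisfies Equation 2 with probability tending to one. So $\mathcal A$ is at most the best average AUROC plus $o(1)$.

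**Known covariance.** Take $L=0$, $A=I$, and $a_0=(1+\delta)s^2/d$. Then $R^2=2(1+\delta)^2S|\xi|^2/d$. Lemma 4 gives $\mathcal A\le\Phi(\sqrt{2S})+o(1)$ for every budget, after letting $\delta\downarrow0$.

**Converse of Theorem 1.** Work in the main case. By Equations 4 and 8, $\ln(1/b)=o(\ln\kappa)$.

If $b$ is fixed, take $v_1=\sqrt{2b}$. If $b\to0$, take $v_1$ to be a small constant. Choose an equally spaced grid from $v_1$ to $v_L=1/2$, and write $\ell_j=v_{j+1}-v_j$. Set
$$w_0=1,\qquad w_j=\frac{v_jv_{j+1}}{2b}\quad(1\le j<L),\qquad w_L=\frac1{8b}.$$
Telescoping gives
$$\sum_{i\ge j}\frac{\ell_i}{w_i}=\frac{2b}{v_j}\qquad(j\ge1).\tag{17}$$

Let $\Psi_1=\sum_{j\ge1}\ell_jw_j$ and $\bar\Psi=v_1+\Psi_1$. The sum $\Psi_1$ is a Riemann sum for $\int_{v_1}^1du/\beta(u)$. We can therefore fix the grid so that $\bar\Psi\ge(1-\delta)\Psi(b)$ for large $d$.

Put $c_1=w_1^2$ and $c_j=w_j^2-w_{j-1}^2>0$ for $j\ge2$. Define the prior by
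$$\Omega=\sum_{j\ge1}\frac{c_j}{v_j},\qquad\nu_j=\frac{c_j}{v_j\Omega},\qquad a_j=\frac{(1+\delta)s^2w_j}{d\,\bar\Psi}.$$
The weights $\nu_j$ depend only on the grid. The ratios of the $a_j$ are $O(1/b)$, and hence at most $\kappa$ for large $d$.

For any $k_j\ge0$ with tail sums $D_j$, summation by parts gives
$$\sum_{j\ge1}w_j^2k_j=\Omega\sum_{j\ge1}\nu_jv_jD_j.\tag{18}$$
Taking $k_j=\ell_j/w_j$ and using Equation 17 shows that $\Psi_1=2b\,\Omega$.

We now verify the hypotheses of Lemma 4. By Equation 8, $q=o(bd)$. The left side of Equation 10 is therefore $(1+o(1))\,bd^2\ln\kappa$.

*Second moment.* Lemma 3(b) gives $\mathbb E\langle\xi,e_j\rangle^2=O(bd)$. Indeed, if this quantity exceeds $bd$, its logarithmic factor is at least $(\nu_j-o(1))\ln\kappa$. Also $na_j^2=O(S/d)$ and $na_0^2=O(Sb^2/d)$. Thus $\mathbb ER^2=O(Sb)=O(1)$.

*Tail.* We claim that, uniformly over decoders,
$$\Pr\Big(\sum_{j\ge1}w_j^2\langle\xi,e_j\rangle_+^2>(1+2\delta)\,d\,\Psi_1\Big)\to0.\tag{19}$$
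On this event, cap each summand at $(1+2\delta)d\Psi_1$ and round it down to a multiple of $\delta d\Psi_1/L$. Write the results as $w_j^2k_j$. They sum to at least $(1+\delta)d\Psi_1$, and the number of possible patterns is bounded.

If Equation 19 failed, one pattern would have probability at least some $\eta>0$ along a subsequence. Lemma 3(a) applies to that pattern. By Equation 18,
$$\sum_j\nu_jv_jD_j\ge2(1+\delta)\,bd.$$
Every nonzero $D_j$ has order $bd$, so its logarithmic factor is $(\nu_j-o(1))\ln\kappa$. The right side of Equation 10 is then at least
$$(1-\varepsilon)(1+\delta-o(1))\,bd^2\ln\kappa.$$
For $\varepsilon<\delta/2$, this exceeds the left side. The contradiction proves Equation 19.

Finally, $|P_0\xi|^2\le(1+2\delta)v_1d$ with probability tending to one. Hence, with probability tending to one,
$$R^2\le\frac{2n(1+\delta)^2s^4}{d^2\bar\Psi^2}\,(1+2\delta)\,d\,\bar\Psi\ \le\ (1+O(\delta))\,\frac{2S}{\Psi(b)}.$$
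Apply Lemma 4 and let $\delta\downarrow0$. This completes the proof of Theorem 1. □

**Converse of Theorem 2.** The claim is trivial when $Sb\to\infty$. By passing to subsequences and raising $B$ if needed, assume that $Sb$ has a finite positive limit. Then $b\to0$, Equation 8 holds, and $\ln(1/b)\le\alpha\ln\kappa+O(1)$.

Take $L=1$, $v_1=1/3$, $\nu_1=1$, $a_1=3(1+\delta)s^2/(2d)$, and $a_0=ba_1$. For $D_1\ge bd$, the logarithmic factor in Equation 10 is at least $(1-\alpha-o(1))\ln\kappa$. Lemma 3(b) again gives $\mathbb ER^2=O(1)$. Lemma 3(a) gives
$$\langle\xi,e_1\rangle_+^2\le\frac{6(1+\delta)\,bd}{1-\alpha}$$
with probability tending to one, uniformly over decoders.

Block $0$ contributes $O_P(Sb^2)=o_P(1)$ to $R^2$. Therefore
$$R^2\le(1+\delta)^3\,\frac{27\,Sb}{1-\alpha}+o_P(1).$$
Apply Lemma 4 and let $\delta\downarrow0$. □
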